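\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Undoing Endogenous Miscalibration:\\
Exact Correction and the Critical Curvature of a Steep Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent distorts a scored probability report when the report also triggers a decision it cares about. Correcting the report changes the decision, and with it the distortion. We ask when a continuous correction recovers the agent's belief even after the agent adapts. We allow any finite number of outcomes, arbitrary decisions, and any steep strictly proper score, such as the log score. The agent's preferences over decisions are common to all types. When its stake in the principal's intended decision varies continuously with the belief, there is at most one such correction, and an explicit variational problem decides whether it exists. All outcome-independent stakes of this kind with concavity at most $\lambda>0$ can be corrected if and only if $\lambda$ is at most one quarter of the score's modulus of strong convexity. The constant is that of Hardy's inequality. Up to the threshold the principal learns the whole belief and takes the first-best decision with no further transfers, and an idealized continuous-time recalibration finds the correction without knowing the stake. Above it, some decision problems stay bounded away from first best under every rule. Finally, when decisions are ordered and the agent always prefers higher ones, a target with non-degenerate lower sets is attainable at every stake if and only if it is quasiconvex.
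\end{abstract}

\section{Introduction}\label{sec:intro}

An overseer who knows that an agent overstates its confidence will discount what the agent says. Once the discount is in place, each report buys a different decision than before, and the agent overstates by a different amount. A correction is useful only if it survives this response.

Lov\'en and Tarkoma \cite{LT} study this conflict when the score is inherited and the decision rule is the principal's only instrument. They show that a principal who screens must give up truthful reports. With a binary outcome, a binary decision and a feasible stake, it can nevertheless decide correctly by raising the bar to a reserve report. The belief itself is lost, because an interval of types pools at the reserve, and the reserve can be set only if the stake is known. This paper takes up the general problem, with many outcomes and arbitrary decisions, and asks when the principal can obtain both the right decision and the belief.

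\subsection{The Primitive and the Correction Problem}

The primitive is Boutilier's \cite{Boutilier}. An agent with belief $p$ sends a report $r$. It receives a proper score, with convex generator $G$, plus its stake in the decision that follows. The principal would like to take decision $x(p)$. If it corrects reports by a map $\pi$, it takes decision $x(\pi(r))$. We call a continuous correction \emph{exact} when, under this very rule, report $r$ is optimal for type $\pi(r)$ and for no other type.

Two restrictions hold throughout. The score is \emph{steep}, meaning that its generator has infinite slope at the boundary of the simplex; this includes the log score and excludes the Brier score. Types differ in their beliefs only.

\subsection{Contributions}

The first three results concern the agent's stake in $x(p)$ as a function of $p$. We call this function the \emph{stake profile} and assume there that it is continuous.

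\paragraph{A variational problem decides existence.}
Each stake profile determines an explicit potential $U$. An exact correction exists if and only if $U$ is strictly convex on interior beliefs and a report map computed from $U$ is injective (Theorem~\ref{thm:char}). The second condition is automatic when the stake does not depend on the outcome. The correction is unique and does not depend on the distribution of beliefs.

\paragraph{The threshold is one quarter of the score's curvature.}
Let $\mu$ be the modulus of strong convexity of $G$ in any norm. Every outcome-independent profile of concavity at most $\lambda>0$ has an exact correction if and only if $\lambda\le\mu/4$ (Theorem~\ref{thm:curv}). The sufficiency half extends to outcome-dependent stakes with one extra term. The necessity half holds against all rules, including randomized and discontinuous ones, and excludes approximation as well. For the log score the resulting conditions do not depend on the number of outcomes or decisions (Corollary~\ref{cor:log}).

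\paragraph{Recalibration finds the correction without knowing the stake.}
Suppose that $\mu>0$ and that the profile is outcome-independent and within the threshold. Let the principal observe the exact calibration curve of a myopic agent and play, in continuous time, the average of its past best replies. The curve converges uniformly to the exact correction at rate $s^{-1/2}$ in time $s$ (Theorem~\ref{thm:learn}).

\paragraph{Ordered decisions can be screened at any stake.}
Suppose decisions are ordered and the agent always prefers higher ones. A lower semicontinuous target whose lower sets are convex is attainable for almost every type, under every steep score and at every stake. Under a mild regularity condition no other target has this property (Theorem~\ref{thm:order}). This identifies how far the score-independence found in \cite{LT} extends to many outcomes and many levels of approval.

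\subsection{Related Work}

\paragraph{Scored reports with a stake.}
Boutilier \cite{Boutilier} restores truthfulness by subtracting the stake from the payment. That instrument is absent in \cite{LT}, in the companion paper \cite{Trilemma}, and here. Perez-Richet and Skreta \cite{PRS} design approval rules for a scalar report that is costly to falsify. Chen et al.\ \cite{CGGK} study separating equilibria of a binary prediction market with an outside incentive.

\paragraph{Signaling.}
An exact correction for the first best is a fully separating equilibrium. With scalar types such equilibria are governed by a differential equation \cite{Mailath}, analyzed for lying costs in \cite{KOS,Kartik}. Bernheim \cite{Bernheim} finds a threshold of $1/4$ for full separation in a scalar quadratic model of conformity; Theorem~\ref{thm:curv} shows that this constant governs every steep score in every dimension. For multi-dimensional types, Quinzii and Rochet \cite{QR} reduce separation to the convexity of a candidate value function when costs are linear in the signals, and Rochet \cite{Rochet} characterizes implementability with transfers through convexity. Theorem~\ref{thm:char} follows that pattern for the nonlinear cost that a score imposes. Engers \cite{Engers} constructs a Pareto-dominant separating set for many signals under a condition linking marginal signaling costs to value. The positive half of Theorem~\ref{thm:order} is a counterpart of his theorem for scored reports, and we claim no novelty for the idea behind it.

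\paragraph{Discounted control.}
Representing a solution of a Hamilton--Jacobi equation by a control problem is classical \cite{BCD}, and the uniqueness argument for Theorem~\ref{thm:char} is in the spirit of Barron and Jensen \cite{BJ}. The closest analytic precedent is Agrachev \cite{Agrachev}. For a mechanical action on a compact manifold, discounted at rate $\alpha$, he obtains a smooth value function when curvature is below $\alpha^2/4$. He builds it as a limit of finite-horizon problems and shows on the pendulum that the constant is sharp. His proof uses hyperbolic dynamics. Ours uses Hardy's inequality \cite{HLP}, and it applies to non-quadratic costs, arbitrary norms and non-smooth stakes.

\paragraph{Retraining against a strategic population.}
Perdomo et al.\ \cite{Perdomo} give contraction conditions under which repeated retraining of a parametric model converges. Frankel and Kartik \cite{FK} show that the fixed point of such a process is suboptimal when agents differ in their ability to manipulate. Here the correction is non-parametric, the stake is common, and the fixed point is first best.

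\section{Model}\label{sec:model}

\subsection{The Reporting Game}

There are $n\ge2$ outcomes $\omega$. Write $\Delta$ for the probability simplex, $P$ for its relative interior, and $E$ for the vectors in $\R^n$ whose coordinates sum to zero. A scalar added to a vector is added to every coordinate. A vector $\xi\in\R^n$ \emph{supports} a function $f$ at $p$ if $\xi\cdot p=f(p)$ and $\xi\cdot z\le f(z)$ for every $z$ in the domain of $f$.

\begin{definition}[Steep score]
A \emph{steep score} has a continuous, strictly convex generator $G:\Delta\to\R$ that is differentiable on $P$ and is supported by no vector at any point of $\Delta\setminus P$. Report $r\in P$ pays the vector $S(r)$ that supports $G$ at $r$, one coordinate per outcome. Type $p$ forfeits $D(p,r)=G(p)-S(r)\cdot p$ by reporting $r$.
\end{definition}

The weight on accuracy is part of $G$. The log score with weight $\beta$ has $G(p)=\beta\sum_\omega p_\omega\log p_\omega$ and $S_\omega(r)=\beta\log r_\omega$.

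The set $X$ of decisions is closed under lotteries, which both parties evaluate in expectation. Decision $a$ gives the agent the \emph{stake} $b(a)\in\R^n$ and the principal the payoff $u(a)\in\R^n$. Both are bounded. Adding a constant to all stakes changes nothing, so we take $b(a)\in[0,\gamma]^n$. A \emph{rule} is a measurable map $q:P\to X$. The agent's type $p\in P$ has a positive density, and a \emph{best response} of $p$ is a global maximizer of
\[
\bigl(S(r)+b(q(r))\bigr)\cdot p \qquad\text{over } r\in P .
\]

A \emph{target} is a measurable map $x:\Delta\to X$. It is \emph{first best} if $x(p)$ maximizes $u(a)\cdot p$ for every $p$. Its \emph{stake profile} is $v(p)=b(x(p))$. The profile is \emph{outcome-independent} if all coordinates of $v(p)$ equal one number, which we then write $\tau(p)$. The approval prize of \cite{LT} is outcome-independent.

\paragraph{Standing hypothesis.}
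In every result the score is steep. We use steepness mostly through the following facts. Put $G^*(\xi)=\max_{z\in\Delta}[\xi\cdot z-G(z)]$, and let $\rho(\xi)$ be the maximizer.

\begin{lemma}[Score vectors]\label{lem:conj}
$G^*$ is $1$-Lipschitz in the maximum norm, and $G^*(\xi+c)=G^*(\xi)+c$. Moreover:
\begin{enumerate}
\item[(i)] $\rho$ is continuous with values in $P$, and $\xi=S(\rho(\xi))+G^*(\xi)$. Hence $G^*(\xi)=0$ if and only if $\xi=S(r)$ for some report $r$, which is then unique.
\item[(ii)] If $\delta\ge0$ coordinatewise and $\delta\ne0$, then $G^*(\xi-\delta)<G^*(\xi)$.
\item[(iii)] For $p\in P$ and $c\in\R$, the set $\{r\in P:S(r)\cdot p\ge c\}$ is compact.
\end{enumerate}
\end{lemma}

\subsection{Exact Corrections and Approachable Targets}

The main positive results deliver a strong form of implementation, and the negative results exclude a weak one.

\begin{definition}[Exact correction]
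A continuous map $\pi:P\to P$ is an \emph{exact correction} for $x$ if, under the rule $x\circ\pi$ and for all $p,r\in P$,
\[
r\text{ is a best response of }p \iff \pi(r)=p .
\]
\end{definition}

When $v$ is continuous, every type has a best response by Lemma~\ref{lem:conj}(iii). Every type therefore receives $x(p)$, and anyone who applies $\pi$ to the report learns $p$. If $x$ is first best the principal needs no commitment, since every report reveals a type and is answered optimally.

\begin{definition}[Approachable target]
A target is \emph{approachable} if there are rules $q_1,q_2,\dots$ under which almost every type $p$ has best responses $r_j(p)$ with $b(q_j(r_j(p)))\to v(p)$.
\end{definition}

\paragraph{Running example.}
Take the log score, a number $k>0$ and, up to a constant, the profile $\tau_k(p)=\beta\log\sum_\omega p_\omega^k$. For $k>1$ this principal rewards confident agents. Let $\pi_\omega(r)\propto r_\omega^{1/k}$, which is temperature scaling \cite{Guo} at temperature $k$. Then
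\[
S_\omega(r)+\tau_k(\pi(r))=k\beta\log\pi_\omega(r).
\]
The agent faces a log score on the corrected report, so $\pi$ is exact. Type $p$ sends the report $r_\omega\propto p_\omega^k$, and temperature scaling undoes the distortion.

\section{The Exact Correction}\label{sec:char}

A \emph{path} is a measurable map $y:(0,1)\to\Delta$, and its running mean is $\bar y(t)=t^{-1}\int_0^t y$. The \emph{potential} of a continuous profile $v$ is
\begin{equation}\label{eq:U}
U(p)=\min\bigl\{J(y):\bar y(1)=p\bigr\},\qquad
J(y)=\int_0^1\bigl[G(y(t))+v(\bar y(t))\cdot y(t)\bigr]\,dt .
\end{equation}
The potential need not be convex. Wherever a vector supports it, however, that vector is a payoff the principal can deliver with the inherited score.

\begin{lemma}[Supporting vectors are deliverable]\label{lem:budget}
Let $v$ be continuous. The minimum in \eqref{eq:U} is attained, and $U$ is continuous on $\Delta$. If $\xi$ supports $U$ at $p\in\Delta$, then $p\in P$, no other vector supports $U$ at $p$, and
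\begin{equation}\label{eq:HJ}
G^*\bigl(\xi-v(p)\bigr)=0 .
\end{equation}
\end{lemma}

If $U$ is convex, each $p\in P$ therefore has a unique report $R(p)$ such that $S(R(p))+v(p)$ supports $U$ at $p$.

\begin{theorem}[Existence and uniqueness]\label{thm:char}
Let the stake profile $v$ be continuous. An exact correction exists if and only if
\begin{enumerate}
\item[(a)] $U$ is strictly convex on $P$, and
\item[(b)] the map $R:P\to P$ is injective.
\end{enumerate}
In that case $R$ is a bijection, $R^{-1}$ is the only exact correction, and type $p$ earns $U(p)$. If $v$ is outcome-independent, (a) implies (b).
\end{theorem}

The proof is in Appendix~\ref{app:char}. In the running example the theorem shows that $U=kG$ and that temperature scaling is the only exact correction.

\emph{Intuition.} A principal with transfers would pay a proper score and deduct the stake. It could use any convex generator for that score. Equation~\eqref{eq:HJ} selects the generator for which the payment after the deduction is one the inherited score already offers, at some other report. The agent then makes the deduction itself by misreporting, and the correction relabels the report.

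For an outcome-independent profile, the stake that the exact correction attaches to report $r$ is
\begin{equation}\label{eq:ramp}
\min_{p\in\Delta}\bigl[U(p)-S(r)\cdot p\bigr]=\min_y\int_0^1\bigl[D(y(t),r)+\tau(\bar y(t))\bigr]\,dt ,
\end{equation}
and $\pi(r)$ is the mean of a minimizing path. The right side also makes sense for the binary step profile $\gamma\mathbf 1\{p>p_{\min}\}$ of \cite{LT}. Applying Jensen's inequality up to the last time at which $\bar y\le p_{\min}$ gives the value $\min\{\gamma,D(p_{\min},r)\}$ for $r\ge p_{\min}$. Formula~\eqref{eq:ramp} thus extends their Bregman ramp.

\section{The Critical Curvature}\label{sec:curv}

Theorem~\ref{thm:char} tests one target at a time. This section gives a condition that can be read from the primitives and shows that its constant cannot be improved for any score.

Fix a norm $\|\cdot\|$ on $E$, and put $\|\xi\|_*=\max\{\xi\cdot e:e\in E,\ \|e\|\le1\}$. For real $c$, call $f:\Delta\to\R$ \emph{$c$-convex} if, for all $p,p'\in\Delta$ and $\theta\in[0,1]$,
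\[
(1-\theta)f(p)+\theta f(p')-f\bigl((1-\theta)p+\theta p'\bigr)\ \ge\ \tfrac c2\,\theta(1-\theta)\|p-p'\|^2 .
\]
Let $\mu\ge0$ be the largest $c$ for which $G$ is $c$-convex. A profile has \emph{concavity at most $\lambda$} if each coordinate $v_\omega$ is $(-\lambda)$-convex. It has \emph{tilt at most $L$} if $\|v(p)-v(p')\|_*\le L\|p-p'\|$ for all $p,p'$. An outcome-independent profile has tilt zero. The \emph{critical curvature} of the score is $\mu/4$.

\begin{theorem}[The critical curvature]\label{thm:curv}
Let $\lambda>0$ and $L\ge0$.
\begin{enumerate}
\item[(i)] \emph{(Sufficiency.)} If $\lambda+L\le\mu/4$, every target with a continuous profile of concavity at most $\lambda$ and tilt at most $L$ has an exact correction. It satisfies
\[
\|\pi(r)-\pi(r')\|\le\frac{\|S(r)-S(r')\|_*}{\mu/2-2L}.
\]
\item[(ii)] \emph{(Sharpness.)} If $\lambda>\mu/4$, there is a decision problem whose first best is not approachable, although its profile is outcome-independent, quadratic and of concavity at most $\lambda$. In that problem the principal's expected loss is bounded away from zero over all rules that admit best responses.
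\end{enumerate}
\end{theorem}

For outcome-independent stakes, part~(i) bounds neither the size of the stake, nor its slope, nor its convex bends. Part~(ii) rests on a local obstruction that applies to individual targets.

\begin{lemma}[Peaks cannot be sharp]\label{lem:peak}
Let an approachable target have a continuous outcome-independent profile $\tau$ with a strict local maximum at $p_0\in P$. Then for every $e\in E$,
\[
\limsup_{t\downarrow0}\ \frac{D(p_0+\tfrac t2e,\;p_0)+\tau(p_0+te)-\tau(p_0)}{t^2}\ \ge\ 0 .
\]
In particular, $-\nabla^2\tau(p_0)\preceq\tfrac14\nabla^2G(p_0)$ on $E$ when both Hessians exist.
\end{lemma}

In the running example with $k<1$, the profile peaks at the uniform belief, where $-\nabla^2\tau_k=k(1-k)\nabla^2G$. The temperature $k=\frac12$ meets the bound of the lemma with equality.

\emph{Intuition.} Displace a path by an amount $f(t)$. To second order, the score charges in proportion to $\mu\int f^2$, and a concave stake refunds at most $\lambda\int\bar f^{\,2}$, where $\bar f$ is the running mean. Hardy's inequality $\int\bar f^{\,2}\le4\int f^2$ says that the charge dominates when $\lambda\le\mu/4$. For the converse, take a quadratic cost and a quadratic peak, and let the type at distance $t$ from the peak report at distance $\theta t$. The more reports are compressed, the more the principal must stretch them, which raises the reward for compressing further. The two responses agree only if $\mu\theta(1-\theta)=\lambda$, and this equation has no solution above $\mu/4$.

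\begin{corollary}[The log score]\label{cor:log}
Under the log score with weight $\beta$, and for any number of outcomes, the following targets have an exact correction.
\begin{enumerate}
\item[(i)] \emph{(Logit choice.)} There are finitely many pure decisions, with $u(a)\in[0,1]^n$ and arbitrary $b(a)\in[0,\gamma]^n$. The target picks $a$ with probability proportional to $\exp(u(a)\cdot p/\sigma)$, where $\sigma>0$ and $\gamma/\beta\le\sigma^2/(1+\sigma)$.
\item[(ii)] \emph{(A biased expert.)} For some $Z\in[0,1]^n$, decision $a\in[0,1]$ costs the principal $(a-Z_\omega)^2$ and the agent $(a-Z_\omega-d)^2$, as in \cite{CS}. The target is first best, the bias $d$ is arbitrary, and $\beta\ge4$.
\end{enumerate}
\end{corollary}

The target in part~(i) is the optimal behavior of a principal with private Gumbel payoff shocks of scale $\sigma$.

\section{Recalibration with an Unknown Stake}\label{sec:learn}

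Computing $U$ requires the stake, which an overseer may not know. What it can measure is the \emph{calibration curve}, the distribution of the outcome given the report. Consider a principal that plays a fixed decision $a_0$ until time $1$, and afterwards plays the average of its best replies to all the curves it has seen. This is fictitious play.

\begin{definition}[Recalibration flow]
Given a continuous map $(s,r)\mapsto\pi_s(r)$ from $[1,\infty)\times P$ to $P$, define $q_s(r)$ as follows: draw $t$ uniformly from $(0,s)$, and take $a_0$ if $t<1$ and $x(\pi_t(r))$ otherwise. The map is a \emph{recalibration flow} if, for every $s\ge1$, report $r$ is a best response of $p$ under $q_s$ exactly when $\pi_s(r)=p$.
\end{definition}

The last condition makes $\pi_s$ the calibration curve under the current rule. The principal's update uses that curve and the target. It does not use the stake, the score or the distribution of types.

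\begin{theorem}[Recalibration converges]\label{thm:learn}
Let $\mu>0$, let the profile be continuous, outcome-independent and of concavity at most $\mu/4$, and let the stake in $a_0$ be outcome-independent. There is exactly one recalibration flow, and with $\pi$ the exact correction,
\[
\sup_{r\in P}\|\pi_s(r)-\pi(r)\|\le\sqrt{\frac{2\gamma}{\mu s}} .
\]
If the target is first best, the principal's loss under $q_s$ is $O(s^{-1/2})$, uniformly over types.
\end{theorem}

\emph{Intuition.} The agent's value under $q_s$ is again given by \eqref{eq:U}, with the stake frozen at that of $a_0$ on the first fraction $1/s$ of the path. Freezing part of the stake only weakens the concave term. Hardy's inequality therefore keeps the value strictly convex at every time, and no types pool along the way.

\section{Ordered Decisions at Arbitrary Stakes}\label{sec:order}

An approval threshold has a discontinuous profile, so it lies outside the preceding sections. Yet in the binary model of \cite{LT} it is attainable under the log score at every stake. This section identifies the property responsible.

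Let the pure decisions be \emph{levels} in a compact set $A\subset\R$, such as degrees of autonomy. A stake schedule $b:A\to\R^n$ is \emph{increasing} if it is continuous and $b(a')-b(a)$ is non-negative and non-zero whenever $a'>a$. A target $x:\Delta\to A$ is \emph{quasiconvex} if every lower set $\{x\le a\}$ is convex. It is \emph{regular} if every set $\{x<c\}$ lies in the closure of its interior relative to $\Delta$. Continuous targets are regular. So is a first best with finitely many levels, each uniquely optimal at some belief, when ties are broken downward.

\begin{theorem}[Screening at every stake]\label{thm:order}
Let $x:\Delta\to A$ be lower semicontinuous.
\begin{enumerate}
\item[(i)] Let $x$ be quasiconvex. For every steep score and every increasing schedule, there is a deterministic rule under which $x(p)$ is the lowest level that type $p$ obtains from a best response, for every $p\in P$. The best response is unique for almost every type.
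\item[(ii)] Let $x$ be regular and not quasiconvex. For every steep score there is an increasing schedule under which $x$ is not approachable. For every increasing schedule there is a steep score under which $x$ is not approachable.
\end{enumerate}
\end{theorem}

\emph{Intuition.} Suppose a type receives less than its target. If the lower types form a convex set, some bet is favorable to that type and to none of them. A steep score contains that bet at a size that exactly pays for a higher level, so the principal can offer the pair safely. If the type lies between two lower types, no such bet exists.

\begin{corollary}[Concave decision problems]\label{cor:concave}
Let each $u_\omega$ be continuous and concave on an interval containing $A$. For every steep score and every increasing schedule, some deterministic rule gives almost every type a first-best level.
\end{corollary}

With two outcomes and two levels this recovers the attainment result of \cite[Theorem~4.5]{LT} for steep scores. Part~(ii) of the theorem applies, for instance, to approval that requires two strict linear safety conditions whose boundaries cross inside $P$, since the rejected beliefs then form a non-convex set.

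\section{Discussion}\label{sec:discussion}

\subsection{The Role of the Hypotheses}

\paragraph{Relation to the impossibility.}
Raw reports remain distorted, as \cite{LT} shows they must. An exact correction makes the distortion invertible, so one published map serves every downstream user of the report.

\paragraph{Steepness cannot be dropped.}
Take two outcomes, identify a belief with the probability $p$ of success, and let $\tau(p)=\eps p$ with $\eps>0$. Suppose types $p<p'$ obtain these stakes from best responses $r$ and $r'$. Then $r\le r'$, and the incentive constraint of $p$ gives
\[
\eps(p'-p)\le D(p,r')-D(p,r)\le(1-p)\bigl(G'(r')-G'(r)\bigr).
\]
Since $\int^1dp/(1-p)$ diverges, $G'$ must be unbounded. The Brier score therefore fails even for this linear profile. This is the pooling at the top found by Kartik \cite{Kartik}.

\paragraph{The stake must be common.}
Theorem~\ref{thm:learn} allows an unknown stake but not a heterogeneous one. In the binary model, Cowgill \cite[Theorem~1]{Cowgill} shows that a truthful mechanism asking only for the belief must ignore it, once the same two stakes can occur at every belief.

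\subsection{Open Questions}

Four questions remain. Theorem~\ref{thm:char} characterizes exact corrections, and we do not characterize the targets that discontinuous rules attain under a fixed score and stake. We do not know whether the coefficient of $L$ in Theorem~\ref{thm:curv}(i) is sharp. Theorem~\ref{thm:learn} assumes continuous time, exact calibration curves and a myopic agent, and says nothing about finite samples or an agent who manipulates the learning. Finally, we impose no slope cap on the rule, so the multi-dimensional critical slope asked for in \cite{LT} is not determined here.

\section{Conclusion}

Under a steep score and a continuous stake profile, one variational problem decides whether endogenous miscalibration can be undone, and it gives the correction when there is one. For outcome-independent stakes the guarantee extends exactly up to one quarter of the score's curvature, and within that range idealized recalibration finds the correction. For regular ordered targets, convexity of the lower sets determines whether screening survives at every stake.

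\section*{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Delta$, $P$, $E$ & Simplex, its relative interior, and its directions\\
$G$, $S$, $D$ & Generator, score vector, and loss from misreporting\\
$G^*$, $\rho$ & Conjugate of $G$ and its maximizer\\
$b$, $\gamma$, $u$ & Agent's stake, its range, and the principal's payoff\\
$x$, $v$, $\tau$ & Target, stake profile, and outcome-independent profile\\
$U$, $R$, $\pi$ & Potential, report map, and correction\\
$\mu$, $\lambda$, $L$ & Curvature of the score; concavity and tilt of the profile\\
\bottomrule
\end{tabular}
\end{center}

\appendix
\section{Proofs}

We use the following standard facts \cite[Theorems 10.2, 10.9, 23.3, 23.4, 24.7, 25.5]{Rockafellar}.
\begin{itemize}
\item A finite, lower semicontinuous convex function on $\Delta$ is continuous.
\item A pointwise bounded sequence of convex functions on $P$ has a pointwise convergent subsequence.
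\item A finite convex function on $P$ has a supporting vector at every point, and these vectors are locally bounded. The vector is unique at almost every point, and it is continuous on the set where it is unique. In particular $S$ is continuous.
\item If no vector supports $G$ at $z$, the directional derivative of $G$ at $z$ toward any point of $P$ is $-\infty$.
\end{itemize}
We write $|\cdot|$ for the Euclidean norm and $\mathbf 1_\omega$ for the vertices of $\Delta$.

\subsection{Lemma~\ref{lem:conj}}

\begin{proof}
The first sentence follows from the definition of $G^*$. The maximizer is unique by strict convexity, hence continuous. The vector $\xi-G^*(\xi)$ supports $G$ at $\rho(\xi)$, so steepness puts $\rho(\xi)$ in $P$, and (i) follows. For (ii), put $z=\rho(\xi-\delta)\in P$. Then $G^*(\xi-\delta)\le G^*(\xi)-\delta\cdot z<G^*(\xi)$. For (iii), the set in question is the image under $\rho$ of the closed set $\{\xi:G^*(\xi)=0,\ \xi\cdot p\ge c\}$. That set is bounded, because $\xi_\omega\le G(\mathbf 1_\omega)$ and every $p_\omega$ is positive.
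\end{proof}

\subsection{Lemma~\ref{lem:budget}}

For $\eps\in(0,1)$ and bounded $f:\Delta\to\R$, define
\[
(\T_\eps f)(p)=\inf\bigl\{(1-\eps)f(p')+\eps[G(z)+v(p)\cdot z]:\ p',z\in\Delta,\ (1-\eps)p'+\eps z=p\bigr\}.
\]
The operator $\T_\eps$ contracts the supremum norm by the factor $1-\eps$. Let $m(\eps)$ be the largest value of $\|v(p)-v(p')\|_\infty$ over pairs with $\|p-p'\|_1\le2\eps$. It tends to zero with $\eps$.

\begin{proof}
\emph{Step 1 (attainment).} The paths form a weakly compact subset of $L^2$. If $y_j\to y$ weakly, then $\bar y_j\to\bar y$ pointwise, so $v(\bar y_j)\to v(\bar y)$ in $L^2$ and the second term of $J$ converges. The first term is convex and norm-continuous, hence weakly lower semicontinuous. The minimum is therefore attained, and $U$ is lower semicontinuous. It is also bounded.

\emph{Step 2 (one-step recursion).} Split a path with mean $p$ at time $1-\eps$. Let the first piece have mean $p'$ and the second mean $z$. After rescaling time, the least contribution of the first piece is $(1-\eps)U(p')$. On the second piece $\|\bar y(t)-p\|_1\le2\eps$, so replacing $v(\bar y)$ by $v(p)$ changes $J$ by at most $\eps m(\eps)$. After that replacement a constant second piece is optimal, by Jensen's inequality. Hence
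\begin{equation}\label{eq:dpp}
\|U-\T_\eps U\|_\infty\le\eps\,m(\eps).
\end{equation}
If $p_j\to p$, we can write $p_j=(1-\eps_j)p+\eps_jz_j$ with $z_j\in\Delta$ and $\eps_j\to0$. Then \eqref{eq:dpp} gives $U(p_j)\le U(p)+O(\eps_j)$. So $U$ is continuous.

\emph{Step 3 (the equation).} Let $\xi$ support $U$ at $p$. Bounding $U(p')$ below by $\xi\cdot p'$ gives
\[
\T_\eps U(p)\ge U(p)-\eps\,G^*(\xi-v(p)).
\]
With \eqref{eq:dpp} this yields $G^*(\xi-v(p))\ge-m(\eps)$. Conversely, for $z\in\Delta$ and $p_\eps=(1-\eps)p+\eps z$,
\[
\xi\cdot p_\eps\le U(p_\eps)\le(1-\eps)\,\xi\cdot p+\eps\bigl[G(z)+v(p_\eps)\cdot z+m(\eps)\bigr].
\]
Thus $(\xi-v(p_\eps))\cdot z-G(z)\le m(\eps)$. Letting $\eps\to0$ in both bounds proves \eqref{eq:HJ}.

\emph{Step 4 (interiority and uniqueness).} If $p_\omega=0$, then $\xi-\mathbf 1_\omega$ also supports $U$ at $p$. Both vectors would satisfy \eqref{eq:HJ}, contrary to Lemma~\ref{lem:conj}(ii). If $S(r)+v(p)$ and $S(r')+v(p)$ both support $U$ at $p$, so does their average. By \eqref{eq:HJ}, $S(r)+S(r')=2S(r'')$ for some $r''$. Multiplying by $r''$ gives $D(r'',r)+D(r'',r')=0$, so $r=r'$.
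\end{proof}

\subsection{Theorem~\ref{thm:char}}\label{app:char}

\begin{proof}[Proof of sufficiency]
\emph{Assume} (a) and (b). \emph{Prove} that $R$ is onto and that $R^{-1}$ is exact. By continuity, $U$ is convex on $\Delta$.

\emph{Step 1 (every report is used).} Fix $r\in P$. For $p'\in\Delta$, minimize $U(z)-(S(r)+v(p'))\cdot z$ over $z\in\Delta$. A vector supports $U$ at any minimizer, so minimizers lie in $P$ by Lemma~\ref{lem:budget}. By (a) there is only one, and it is therefore continuous in $p'$. Brouwer's theorem gives a fixed point $p$, at which $S(r)+v(p)+c$ supports $U$ for some scalar $c$. Equation~\eqref{eq:HJ} forces $c=0$, so $R(p)=r$.

\emph{Step 2 (exactness).} Put $\pi=R^{-1}$. If $r_j\to r$ in $P$ and $\pi(r_j)\to p$ in $\Delta$, then $S(r)+v(p)$ supports $U$ at $p$, so $p=\pi(r)$. As $\Delta$ is compact, $\pi$ is continuous. Under $x\circ\pi$, report $r$ pays the vector that supports $U$ at $\pi(r)$. Type $p$ values this vector at no more than $U(p)$. By (a), equality holds exactly when $\pi(r)=p$, and Step 1 and the definition of $R$ show that $r=R(p)$ is such a report.

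\emph{Step 3 (outcome-independent profiles).} Assume only (a). If $R(p)=R(p')$, the vectors supporting $U$ at $p$ and at $p'$ differ by a scalar. Both touch $U$, so they are equal, and (a) gives $p=p'$. Hence (b) holds.
\end{proof}

\begin{proof}[Proof of necessity and uniqueness]
\emph{Assume} that $\pi$ is exact. Put $\xi(r)=S(r)+v(\pi(r))$ and $V(p)=\sup_r\xi(r)\cdot p$ on $\Delta$. \emph{Prove} that $V=U$. The function $V$ is finite, convex and lower semicontinuous, hence continuous. By exactness, $\xi(r)$ supports $V$ at $\pi(r)$.

\emph{Step 1 (every supporting vector is offered).} Let $\zeta\in\R^n$. The continuous map $w\mapsto v(\pi(\rho(\zeta-w)))$ has a fixed point $w$ in $[0,\gamma]^n$. With $r=\rho(\zeta-w)$, Lemma~\ref{lem:conj}(i) gives $\zeta=\xi(r)+c$ for a scalar $c$.

Suppose that $\zeta$ supports $V$ at $p\in\Delta$. Then $c=0$, and $\xi(r)$ supports $V$ on the whole segment from $p$ to $\pi(r)$. The midpoint of that segment lies in $P$ and has $r$ as a best response. Exactness gives $p=\pi(r)$. In particular
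\begin{equation}\label{eq:HJV}
G^*(\zeta-v(p))=0\quad\text{whenever $\zeta$ supports $V$ at $p$.}
\end{equation}
The argument also shows that $\pi$ is onto and that no vector supports $V$ at two points. So $V$ is strictly convex on $P$.

\emph{Step 2 (upper bound).} Let $p=(1-\eps)p'+\eps z$ with $p',z\in P$, and let $\zeta$ support $V$ at $p$. By \eqref{eq:HJV},
\[
V(p)=(1-\eps)\,\zeta\cdot p'+\eps\,\zeta\cdot z\le(1-\eps)V(p')+\eps[G(z)+v(p)\cdot z].
\]
Continuity extends the inequality to $p',z\in\Delta$. Hence $V\le\T_\eps V$.

\emph{Step 3 (lower bound).} Fix $p\in P$ and put $G_p(z)=G(z)+v(p)\cdot z$. The function
\[
F(\bar p)=\min\{(1-\eps)V(p')+\eps G_p(z):(1-\eps)p'+\eps z=\bar p\}
\]
is convex on $\Delta$, and $F(p)=\T_\eps V(p)$. Let $\zeta$ support $F$ at $p$, and let $(p',z)$ attain $F(p)$. This pair minimizes
\[
(1-\eps)[V(p')-\zeta\cdot p']+\eps[G_p(z)-\zeta\cdot z]
\]
over all of $\Delta\times\Delta$, with value zero. So there are scalars with $(1-\eps)c_1+\eps c_2=0$ such that $\zeta+c_1$ supports $V$ at $p'$ and $\zeta+c_2$ supports $G_p$ at $z$.

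By \eqref{eq:HJV}, $c_1=-G^*(\zeta-v(p'))$. By the definition of $G^*$, $c_2=-G^*(\zeta-v(p))$. Thus $|c_1|=\eps|c_1-c_2|\le\eps m(\eps)$, and
\[
V(p)\ge\zeta\cdot p+c_1\ge\T_\eps V(p)-\eps m(\eps).
\]
By compactness $\T_\eps V$ is lower semicontinuous, so the bound extends to $\Delta$.

\emph{Step 4 (comparison).} Steps 2 and 3 with \eqref{eq:dpp} give
\[
\|V-U\|_\infty\le(1-\eps)\|V-U\|_\infty+2\eps m(\eps).
\]
So $\|V-U\|_\infty\le2m(\eps)$ for every $\eps$, and $V=U$. Step 1 now gives (a). Since $\xi(r)$ supports $U$ at $\pi(r)$, we have $R(\pi(r))=r$. As $\pi$ is onto, $R$ is injective and $\pi=R^{-1}$.
\end{proof}

\subsection{Theorem~\ref{thm:curv}(i)}\label{app:hardy}

\begin{proof}
\emph{Step 1 (the convexity gap).} Take paths $y^0,y^1$ and put $y^\theta=(1-\theta)y^0+\theta y^1$. Write $v^i=v(\bar y^i)$, $f=\|y^1-y^0\|$ and $\bar f(t)=t^{-1}\int_0^tf$, so that $\|\bar y^1-\bar y^0\|\le\bar f$. Because $y^\theta(t)$ is a probability vector, the concavity bound gives
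\[
v(\bar y^\theta)\cdot y^\theta\le[(1-\theta)v^0+\theta v^1]\cdot y^\theta+\tfrac\lambda2\theta(1-\theta)\bar f^{\,2}.
\]
The first term on the right equals
\[
(1-\theta)\,v^0\cdot y^0+\theta\,v^1\cdot y^1-\theta(1-\theta)\,(v^1-v^0)\cdot(y^1-y^0),
\]
and the last inner product has absolute value at most $Lf\bar f$. Adding the $\mu$-convexity of $G$,
\begin{equation}\label{eq:gap}
(1-\theta)J(y^0)+\theta J(y^1)-J(y^\theta)\ge\frac{\theta(1-\theta)}2\int_0^1\bigl(\mu f^2-2Lf\bar f-\lambda\bar f^{\,2}\bigr)\,dt .
\end{equation}

\emph{Step 2 (Hardy's inequality with its boundary term).} The function $t\bar f^{\,2}$ is Lipschitz, vanishes at $0$, and has derivative $2f\bar f-\bar f^{\,2}$. Expanding the square verifies that
\[
\mu f^2-2Lf\bar f-\lambda\bar f^{\,2}
=\mu\Bigl(f-\frac{\bar f}2\Bigr)^2+\Bigl(\frac\mu4-L-\lambda\Bigr)\bar f^{\,2}+\Bigl(\frac\mu2-L\Bigr)\bigl(t\bar f^{\,2}\bigr)' .
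\]
The first two terms are non-negative. So the integral in \eqref{eq:gap} is at least $(\mu/2-L)\bar f(1)^2$. If $y^0$ and $y^1$ are optimal for $p$ and $p'$, then $\bar f(1)\ge\|p-p'\|$. Hence $U$ is $(\mu/2-L)$-convex, which gives condition (a).

\emph{Step 3 (injectivity).} It follows that vectors $\xi,\xi'$ supporting $U$ at $p,p'$ satisfy $(\xi-\xi')\cdot(p-p')\ge(\mu/2-L)\|p-p'\|^2$. Subtracting the tilt,
\[
\bigl(S(R(p))-S(R(p'))\bigr)\cdot(p-p')\ge(\mu/2-2L)\|p-p'\|^2 .
\]
Since $\mu/2-2L\ge2\lambda>0$, this gives (b) and the stated bound. Theorem~\ref{thm:char} applies.
\end{proof}

\subsection{Lemma~\ref{lem:peak} and Theorem~\ref{thm:curv}(ii)}

All negative results use the following consequence of approachability.

\begin{lemma}\label{lem:limit}
If a target is approachable, there is a convex $V:P\to\R$ with $G\le V\le G+\gamma$ such that, for almost every $p$, some vector $S(r)+v(p)$ with $r\in P$ supports $V$ at $p$.
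\end{lemma}

\begin{proof}
The value $V_j(p)=\sup_r(S(r)+b(q_j(r)))\cdot p$ is convex and lies between $G$ and $G+\gamma$. Pass to a subsequence that converges pointwise to $V$. For almost every $p$, the vector $S(r_j(p))+b(q_j(r_j(p)))$ supports $V_j$ at $p$, and $S(r_j(p))\cdot p\ge G(p)-\gamma$. By Lemma~\ref{lem:conj}(iii) the reports $r_j(p)$ have a limit point $r\in P$. Then $S(r)+v(p)$ supports $V$ at $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Take $V$ from Lemma~\ref{lem:limit}. Supporting vectors are locally bounded, and $\tau$ and $G^*$ are continuous. So at \emph{every} $p\in P$ some vector $\xi_p$ supports $V$ and satisfies $G^*(\xi_p)=\tau(p)$.

\emph{Step 1 (the peak type is truthful).} Write $\xi_{p_0}=S(r_0)+\tau(p_0)$ and suppose $r_0\ne p_0$. Let $p$ lie strictly between $p_0$ and $r_0$. The linear function $z\mapsto(\xi_p-\xi_{p_0})\cdot z$ is non-positive at $p_0$ and non-negative at $p$, so it is non-negative at $r_0$. Therefore
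\[
\tau(p)\ge\xi_p\cdot r_0-G(r_0)\ge\xi_{p_0}\cdot r_0-G(r_0)=\tau(p_0).
\]
For $p$ near $p_0$ this contradicts the strict maximum. Hence $\xi_{p_0}=S(p_0)+\tau(p_0)$.

\emph{Step 2 (a differential inequality).} Put $p_t=p_0+te$ and $\psi(t)=V(p_t)-\xi_{p_0}\cdot p_t$. The function $\psi$ is convex and non-negative, and $\psi'(t)=(\xi_{p_t}-\xi_{p_0})\cdot e$ wherever it is differentiable. At such $t$,
\[
\psi(t)-\tfrac t2\psi'(t)=(\xi_{p_t}-\xi_{p_0})\cdot p_{t/2}\le D(p_{t/2},p_0)+\tau(p_t)-\tau(p_0),
\]
because $\xi_{p_t}\cdot p_{t/2}\le G(p_{t/2})+G^*(\xi_{p_t})$.

If the lemma fails, the right side is at most $-\eta t^2$ on some interval $(0,t_1]$, with $\eta>0$. Then $(\psi/t^2)'\ge2\eta/t$ almost everywhere on that interval. Integrating gives
\[
\psi(t)/t^2\le\psi(t_1)/t_1^2-2\eta\log(t_1/t).
\]
The right side is negative for small $t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}(ii)]
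\emph{Step 1 (a direction of low curvature).} Parametrize a segment in $P$ at unit speed in $\|\cdot\|$, and let $g$ be the restriction of $G$ to it. The function $g'$ is monotone, so $g''$ exists almost everywhere and $g'(t)-g'(s)\ge\int_s^tg''$ for $s<t$. If $g''\ge4\lambda$ almost everywhere on every such segment, then $\mu\ge4\lambda$, which is false. Hence there are $p_0\in P$, a unit vector $e\in E$ and $\kappa\in[0,4\lambda)$ with $D(p_0+te,p_0)=\kappa t^2/2+o(t^2)$.

\emph{Step 2 (the profile).} Choose $\lambda'\in(\kappa/4,\lambda)$ and a linear functional $\ell$ on $E$ with $\ell(e)=1$ and $|\ell|\le\|\cdot\|$. For small $\eps>0$, the positive definite form $Q=\lambda'\ell^2+\eps|\cdot|^2$ is at most $\lambda\|\cdot\|^2$. Up to a constant, put $\tau(p)=-\frac12Q(p-p_0)$. This profile has concavity at most $\lambda$ and a strict maximum at $p_0$. The limit in Lemma~\ref{lem:peak} is at most $\kappa/8-\lambda'/2<0$. So no target with this profile is approachable.

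\emph{Step 3 (the decision problem).} Let the pure decisions be the points $a\in\Delta$, with stake $\tau(a)$ and $u_\omega(a)=-|a-\mathbf 1_\omega|^2$. The first best is $x(p)=p$, and decision $a$ loses $|a-p|^2$. Suppose the expected loss tends to zero along a sequence of rules. Along a subsequence, the decision then converges to $p$ in mean square for almost every type. The stakes converge to $\tau(p)$, contrary to Step 2.
\end{proof}

\subsection{Corollary~\ref{cor:log}}

\begin{proof}
Use the $\ell_1$ norm. By the Cauchy--Schwarz inequality $\sum_\omega e_\omega^2/p_\omega\ge\|e\|_1^2$, so $\mu\ge\beta$. Let $e,e'\in E$ be unit vectors. Any $w\in[0,c]^n$ has $|w\cdot e|\le c/2$.

For (i), draw $a$ from $x(p)$ and put $Y=u(a)\cdot e/\sigma$, whose variance is at most $1/(4\sigma^2)$. The first derivative of $v\cdot e'$ along $e$ is $\operatorname{Cov}(b(a)\cdot e',Y)$. The second derivative of $v_\omega$ along $e$ is $\Ex[(b_\omega(a)-v_\omega(p))(Y-\Ex Y)^2]$. We may therefore take $L=\gamma/(4\sigma)$ and $\lambda=\gamma/(4\sigma^2)$, and the hypothesis says that $\lambda+L\le\beta/4$.

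For (ii), $x(p)=Z\cdot p$. The second derivative of $v_\omega$ along $e$ is $-2(Z\cdot e)^2\ge-\frac12$. Also $(v(p)-v(p'))\cdot e=2\,(Z\cdot(p-p'))(Z\cdot e)$. We may take $\lambda=L=\frac12$. In both cases Theorem~\ref{thm:curv}(i) applies.
\end{proof}

\subsection{Theorem~\ref{thm:learn}}

\begin{proof}
Let $b_0$ be the stake in $a_0$. For $s\in[1,\infty]$ define
\[
U_s(p)=\frac{b_0}s+\min\Bigl\{\int_0^1G(y)\,dt+\int_{1/s}^1\tau(\bar y)\,dt:\ \bar y(1)=p\Bigr\},
\]
so that $U_\infty=U$. As in Lemma~\ref{lem:budget}, the minimum is attained and $U_s$ is lower semicontinuous. Inequality~\eqref{eq:gap} holds for this objective with $L=0$ and $\lambda=\mu/4$, since its negative term is needed only on $(1/s,1)$. Hence $U_s$ is $(\mu/2)$-convex. Let $\pi_s(r)$ be the unique minimizer of $U_s(p)-S(r)\cdot p$ over $\Delta$, and let $h_s(r)$ be the minimum. Then $\pi_\infty$ is the exact correction.

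\emph{Step 1 (continuity and rate).} For $s<s'$, the values of $U_{s'}-U_s$ lie in an interval of length $\gamma(1/s-1/s')$. A $(\mu/2)$-convex function exceeds its minimum by at least $\mu/4$ times the squared distance to the minimizer. Adding this bound for the two objectives gives
\begin{equation}\label{eq:rate}
\tfrac\mu2\|\pi_s(r)-\pi_{s'}(r)\|^2\le\gamma\,(1/s-1/s').
\end{equation}
The same argument gives $\frac\mu2\|\pi_s(r)-\pi_s(r')\|\le\|S(r)-S(r')\|_*$. So $\pi_s(r)$ is jointly continuous, and $s'=\infty$ gives the stated rate.

\emph{Step 2 (interiority).} If $\pi_s(r)\notin P$, an optimal path lies in $\Delta\setminus P$ almost everywhere. Mix it, with weight $\theta$, with a constant path in $P$. The concavity bound shows that the $\tau$ term rises by at most $O(\theta)$, and the term $S(r)\cdot p$ changes by $O(\theta)$. The change in $\int G$, divided by $\theta$, tends to $-\infty$ by steepness and monotone convergence. This contradicts minimality.

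\emph{Step 3 (existence).} Rescale paths to the interval $(0,s)$. Then
\[
H_s(r):=s\,h_s(r)=b_0+\min_y\Bigl\{\int_0^sD(y,r)\,dt+\int_1^s\tau(\bar y)\,dt\Bigr\},
\]
an optimal path has $\bar y(s)=\pi_s(r)$, and $H_1=b_0$. Extending an optimal path for $s$ by the constant $r$ bounds $H_{s+\eps}$ from above. Truncating an optimal path for $s+\eps$, and using $D\ge0$, bounds it from below. Together,
\[
\tau(\pi_{s+\eps}(r))-m(\eps)\le\frac{H_{s+\eps}(r)-H_s(r)}\eps\le\tau(\pi_s(r))+m(\eps).
\]
Hence $H_s(r)=b_0+\int_1^s\tau(\pi_t(r))\,dt$, so $h_s(r)$ is the stake in $q_s(r)$.

Under $q_s$, report $r$ thus pays $S(r)+h_s(r)$, which supports $U_s$ at $\pi_s(r)$ and nowhere else. Every $p\in P$ equals $\pi_s(\rho(\xi))$ for a vector $\xi$ supporting $U_s$ at $p$. The best responses of $p$ are therefore exactly the reports with $\pi_s(r)=p$, and $(\pi_s)$ is a recalibration flow.

\emph{Step 4 (uniqueness).} Let $(\pi'_s)$ be another flow, with stakes $h'_s$. Index reports by $\zeta\in E$ through $r=\rho(\zeta)$. Type $p$ then earns $\zeta\cdot p-\Psi(\zeta)$, where $\Psi=G^*-h'_s\circ\rho$. Because $\zeta$ is optimal for type $\pi'_s(\rho(\zeta))$, that type is a subgradient of $\Psi$ at $\zeta$. It is continuous in $\zeta$, so it is the derivative of $\Psi$ on $E$. The same holds for $(\pi_s)$. Thus the continuous function $W(s,\zeta)=s\,(h_s-h'_s)(\rho(\zeta))$ satisfies
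\[
\nabla_\zeta W=s(\pi'_s-\pi_s),\qquad \partial_sW=\tau(\pi_s)-\tau(\pi'_s),\qquad W(1,\cdot)=0,\qquad |W|\le\gamma s .
\]
Fix $s_1>1$ and $\eta>0$, and maximize $W-\eta s-\eps\sqrt{1+|\zeta|^2}$ over $[1,s_1]\times E$. At a maximizer with $s>1$ we would have $|\pi_s-\pi'_s|\le\eps$ and $\tau(\pi_s)-\tau(\pi'_s)\ge\eta$. For small $\eps$ this contradicts the uniform continuity of $\tau$. So the maximum lies at $s=1$, and $W\le\eta s+\eps\sqrt{1+|\zeta|^2}$. Letting $\eps\to0$ and then $\eta\to0$ gives $W\le0$. By symmetry $W=0$, and hence $\pi'_s=\pi_s$.

\emph{Step 5 (welfare).} If $x$ is first best, taking $x(p')$ for type $p$ loses
\[
\bigl(u(x(p))-u(x(p'))\bigr)\cdot p\le\bigl(u(x(p))-u(x(p'))\bigr)\cdot(p-p')=O(\|p-p'\|).
\]
Under $q_s$, type $p$ sends $r$ with $\pi_s(r)=p$. By \eqref{eq:rate}, $\|\pi_t(r)-p\|\le\sqrt{2\gamma/(\mu t)}$ for $1\le t\le s$. Averaging over $t\in(0,s)$ gives a loss of $O(s^{-1/2})$.
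\end{proof}

\subsection{Theorem~\ref{thm:order} and its corollary}

\begin{proof}[Proof of part (i)]
\emph{Step 1 (the largest safe menu).} An \emph{item} is a pair $(r,a)\in P\times A$, with vector $S(r)+b(a)$. For a set $M$ of items, let $V_M(p)$ be the supremum of their values to type $p$. Call $M$ \emph{safe} if, for every $p\in P$, this supremum is unchanged when only items of level at most $x(p)$ are counted.

The set $P\times\{\min A\}$ is safe. Unions of safe sets are safe, and so are their closures in $P\times A$. Hence there is a largest safe set $M$, and it is closed. By Lemma~\ref{lem:conj}(iii) and safety, every $p\in P$ has an optimal item in $M$ of level at most $x(p)$.

\emph{Step 2 (no optimal item is too low).} Suppose that $(r,a)\in M$ is optimal for $p$ and that $a<x(p)$. If $A$ meets the open interval $(a,x(p))$, choose $a'$ there and put $K=\{x\le a'\}$. Otherwise put $a'=x(p)$ and $K=\{x\le a\}$. In both cases $K$ is closed and convex, contains $\{x<a'\}$, and omits $p$. Choose $w\in\R^n$ with $w\cdot p>0$ and $w\cdot z\le0$ for $z\in K$.

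The function $t\mapsto G^*(S(r)+b(a)-b(a')+tw)$ is negative at $0$ by Lemma~\ref{lem:conj}(ii). It tends to $+\infty$ because $w\cdot p>0$. So it vanishes at some $t>0$, and there is a report $r'$ with
\[
S(r')+b(a')=S(r)+b(a)+tw .
\]
Types whose target is below $a'$ value $(r',a')$ no more than $(r,a)$. Adding $(r',a')$ therefore keeps $M$ safe, so this item already lies in $M$. But $p$ strictly prefers it to $(r,a)$, a contradiction.

\emph{Step 3 (the rule).} Put $q(r)=\max\{a:(r,a)\in M\}$. At a given report, every type in $P$ strictly prefers a higher level. So the optimal items of $p$ are exactly the pairs $(r,q(r))$ with $r$ a best response to $q$. By Steps 1 and 2, their lowest level is $x(p)$. For almost every $p$, only one vector supports $V_M$ at $p$. Two items with the same vector have the same level by Lemma~\ref{lem:conj}(ii), and hence the same report.
\end{proof}

\begin{proof}[Proof of part (ii)]
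\emph{Step 1 (a robust violation).} Some $p_0$ lies strictly between beliefs $p^-$ and $p^+$, with $x(p^\pm)<c<c'<x(p_0)$ for suitable reals $c,c'$. The set $\{x>c'\}$ is open. By regularity we may perturb the three points so that $p^\pm$ lie in $P$ and in the interior of $\{x<c\}$. Let $I=[p^-,p^+]$. There are then levels $a<a'$ and a radius $\eta>0$ with three properties. The closed $\eta$-neighborhood of $I$ in the affine hull of $\Delta$ lies in $P$. On the open $\eta$-balls $B^\pm$ around $p^\pm$ we have $x\le a$. On the open $\eta$-ball $B^0$ around $p_0$ we have $x\ge a'$.

Suppose $x$ is approachable, and take $V$ from Lemma~\ref{lem:limit}. Then, first almost everywhere and then by continuity,
\begin{equation}\label{eq:low}
V(z)\le G(z)+b(a)\cdot z\qquad(z\in B^-\cup B^+).
\end{equation}
For almost every $p\in B^0$, a vector $\xi=S(r)+v(p)$ supports $V$ at $p$. Using $V\ge G$ for the first inequality, we get
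\begin{equation}\label{eq:high}
D(p,r)\le\gamma,\qquad V(r)\ge\xi\cdot r\ge G(r)+b(a')\cdot r .
\end{equation}

\emph{Step 2 (given the score).} Choose a non-negative, outcome-independent increasing schedule with $b(a)\le1$ and $b(a')\ge\Gamma$. The convex hull of $B^-\cup B^+$ contains $B^0$. So \eqref{eq:low} gives $\min G\le V\le\max G+1$ on $B^0$. The vectors supporting $V$ within distance $\eta/2$ of $p_0$ are therefore bounded independently of $\Gamma$. But \eqref{eq:high} gives $\xi\cdot r\ge\min G+\Gamma$, a contradiction for large $\Gamma$.

\emph{Step 3 (given the schedule).} Let $d(z)$ be the Euclidean distance from $z$ to $I$. Let $\delta>0$ be the minimum of $(b(a')-b(a))\cdot z$ over beliefs with $d(z)\le\eta$. Choose $\eps>0$ with $\eps\log n<\delta$, and take the steep generator
\[
G(z)=\eps\sum_\omega z_\omega\log z_\omega+\tfrac\Gamma2\,d(z)^2 .
\]
The function $d^2/2$ is convex, and its gradient is $1$-Lipschitz with norm $d$. The Bregman divergence of such a function is at least half the squared distance between its gradients. Hence $D(p,r)\ge\frac\Gamma2(d(r)-d(p))^2$. For large $\Gamma$, and $p$ close enough to $p_0$, \eqref{eq:high} then gives $d(r)<\eta$.

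Let $\hat r$ be the point of $I$ nearest to $r$. If $\hat r=p^\pm$, then $r\in B^\pm$, and \eqref{eq:low} contradicts \eqref{eq:high}. Otherwise $r-\hat r$ is orthogonal to $I$. The points $r^\pm=p^\pm+r-\hat r$ lie in $B^\pm$, satisfy $d(r^\pm)=d(r)$, and have $r$ on the segment between them. The entropy term of $G$ varies by at most $\eps\log n$. So convexity of $V$ and \eqref{eq:low} give
\[
V(r)\le G(r)+\eps\log n+b(a)\cdot r<G(r)+b(a')\cdot r ,
\]
again contradicting \eqref{eq:high}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Let $x(p)$ be the smallest optimal level. For $a\in A$, concavity shows that $x(p)\le a$ if and only if $u(a)\cdot p\ge u(a')\cdot p$ for every level $a'>a$. Each lower set is thus an intersection of closed half-spaces with $\Delta$. So $x$ is lower semicontinuous and quasiconvex, and Theorem~\ref{thm:order}(i) applies.
\end{proof}

\end{document}
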